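\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathfrak{D}_{\mathrm{KL}}}
\newcommand{\POT}{\mathfrak{D}^{c}_{\mathrm{KL},\varepsilon}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[Duality for proximal OT divergences by resampling]{Duality for Proximal Optimal Transport Divergences by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof of the duality theorem of Baptista, Birmpa, Katsoulakis, Rey-Bellet and Zhang for the proximal optimal transport divergence, the infimal convolution of a transport cost with the Kullback-Leibler divergence. The proof compares an optimal plan with a single competitor, obtained by drawing a new destination from the target distribution and keeping the better of the two. This comparison produces the dual potentials by an explicit formula. The argument covers all lower semicontinuous costs bounded below on Polish spaces, without the integrability hypothesis of the original statement. It uses no separation or minimax theorem, and Kantorovich duality comes out as a corollary. We also recover the existence, uniqueness and characterization of the optimizers, and the first variation of the divergence.
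\end{abstract}

\maketitle

\section{Introduction}
Variational representations express a discrepancy between probability distributions through expectations of test functions, so that it can be estimated and optimized from samples. For the Kullback-Leibler (KL) divergence such a representation is easy to find, because the best test function is the logarithm of a likelihood ratio. For optimal transport (OT) costs there is no comparable formula, and the test functions are usually obtained from an abstract theorem of convex analysis.

In this paper, we show that a combination of the two can be treated almost as directly as the KL divergence. Baptista, Birmpa, Katsoulakis, Rey-Bellet and Zhang \cite{BBKRZ} define the \emph{proximal OT divergence}
\begin{equation}\label{eq:def}
\POT(P\|Q)=\inf_{R}\left\{T_c(P,R)+\varepsilon\KL(R\|Q)\right\},
\end{equation}
where $T_c$ is the transport cost for a cost function $c$ and $\varepsilon>0$. Their main result \cite[Theorem 3.1]{BBKRZ} is the representation
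\begin{equation}\label{eq:dual.intro}
\POT(P\|Q)=\sup_{\phi(x)+\psi(y)\le c(x,y)}\left\{\E_P[\phi]-\varepsilon\log\E_Q[e^{-\psi/\varepsilon}]\right\}
\end{equation}
with $\phi$ and $\psi$ bounded and continuous. We prove \eqref{eq:dual.intro} by constructing $\phi$ and $\psi$ from the likelihood ratio $dR^*/dQ$ of the minimizer in \eqref{eq:def}.

\subsection{Why a proof by resampling?}
The proof in \cite[Appendix C]{BBKRZ} first treats compact spaces, using two Arzel\`a-Ascoli arguments and the Fenchel-Moreau theorem on $C(X\times Y)$. It then exhausts Polish spaces by compact sets, and finally approximates the cost from below. We keep only the last step. The new argument has the following features.

\begin{itemize}
\item {\bf One competitor replaces convex duality:} Draw $(x,y)$ from an optimal plan and $y'$ independently from $Q$. Send $x$ to whichever of $y,y'$ gives the smaller value of $c(x,\cdot)+\varepsilon\log(dR^*/dQ)$. Optimality forces $y'$ almost never to be strictly better, and duality follows from this fact. We need no Hahn-Banach, Fenchel-Moreau or minimax theorem, no cyclical monotonicity and no measurable selection theorem.

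\item {\bf The potentials are explicit:} For bounded uniformly continuous costs, the maximizers are given by the formula \eqref{eq:potentials} on any Polish space. Hence there is no reduction to compact spaces and no compactness argument in a space of functions.

\item {\bf No transport theory is assumed:} Beyond basic integration theory, the proof of \eqref{eq:dual.intro} uses only Prokhorov's theorem, the compactness of the sublevel sets of the KL divergence, and Lipschitz approximation of a lower semicontinuous function. These are the tools already needed to show that \eqref{eq:def} has a minimizer.
\end{itemize}

\subsection{Related work}
The contribution of this paper is a proof of a known formula. Problem \eqref{eq:def} is an entropy-transport problem in the sense of Liero, Mielke and Savar\'e, whose general duality theorem \cite[Theorem 4.11]{LMS} also requires no integrability of the cost and rests on a minimax theorem. Savar\'e and Sodini obtain duality for balanced and unbalanced transport from convex relaxation and the Fenchel-Moreau theorem \cite{SS1,SS2}, and Edwards \cite{Edwards} treats the balanced case by the Hahn-Banach theorem. One can also derive \eqref{eq:dual.intro} by inserting Kantorovich duality into \eqref{eq:def} and exchanging the infimum and the supremum, as is done formally in \cite[Section 3.2]{BBKRZ}. That derivation is brief because it assumes both a minimax theorem and Kantorovich duality, which is itself the limiting case $\varepsilon=\infty$ of \eqref{eq:dual.intro}.

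The closest work in method is that of Korman, McCann and Seis \cite{KMS1,KMS2}. They avoid the Hahn-Banach theorem by reading dual variables off the first-order condition of a problem with penalized marginals, and we follow this strategy. Their penalty is quadratic, and their plans have bounded, compactly supported densities on Euclidean space. The first-order condition that appears here is the Cournot-Nash equilibrium condition of Blanchet and Carlier \cite{BC}, who derive it on compact spaces by means of Kantorovich potentials. Machado, Mazanti and Pfeiffer \cite{MMP} derive such a condition for interaction energies by perturbing the plan directly. What we add is the resampling competitor, which gives the condition for every bounded measurable cost, and its use to prove \eqref{eq:dual.intro} in full generality.

Several smaller steps are also borrowed. Perturbing an entropy minimizer along a segment, and obtaining convergence of densities from Pinsker's inequality, go back at least to Csisz\'ar \cite{Csiszar}. Monotone approximation of the cost is standard; see the proof of \cite[Theorem 1.3]{Villani}. The decomposition in Lemma~\ref{lem:gap} is used in \cite{BBKRZ} at an optimal pair, and we apply it along a maximizing sequence as well.

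\subsection{Organization}
Section~\ref{sec:plans} rewrites \eqref{eq:def} as a minimization over plans and lists the facts we quote. Section~\ref{sec:results} states the results and explains the idea. Appendix~\ref{app:duality} contains the entire proof of the duality theorem. Appendices~\ref{app:optimizers} and~\ref{app:applications} treat the optimizers and two applications.

\medskip
\paragraph*{\textbf{Notation}} Throughout, $X$ and $Y$ are complete separable metric spaces, and $X\times Y$ carries the sum $d$ of their metrics. We write $\mathcal P(X)$ for the Borel probability measures on $X$ and $C_b(X)$ for the bounded continuous functions. The marginals of $\pi\in\mathcal P(X\times Y)$ are $\pi_X$ and $\pi_Y$, and $\Pi(P,R)$ consists of those $\pi$ with $\pi_X=P$ and $\pi_Y=R$. Functions on $X$ or $Y$ are also regarded as functions on $X\times Y$, and $(\phi\oplus\psi)(x,y)=\phi(x)+\psi(y)$. Densities are Borel functions with values in $[0,\infty)$, and $\log0=-\infty$.

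\section{Proximal OT divergences as a minimization over plans}\label{sec:plans}

We fix $P\in\mathcal P(X)$, $Q\in\mathcal P(Y)$ and $\varepsilon>0$, and make one standing assumption.

\medskip\noindent
{\bf Assumption A-C}: The cost $c:X\times Y\to\R\cup\{+\infty\}$ is lower semicontinuous and bounded below.

\subsection{The primal and dual functionals}
In \eqref{eq:def} the infimum runs over $R\in\mathcal P(Y)$, and $T_c(P,R)=\inf_{\pi\in\Pi(P,R)}\E_\pi[c]$. The divergence $\KL(R\|Q)$ equals $\E_R[\log(dR/dQ)]$ if $R\ll Q$ and $+\infty$ otherwise. Let $\Pi(P)$ be the set of $\pi\in\mathcal P(X\times Y)$ with $\pi_X=P$. Merging the two infima gives
\begin{equation}\label{eq:primal}
D^c\coloneqq\POT(P\|Q)=\inf_{\pi\in\Pi(P)}F_c(\pi),\qquad F_c(\pi)\coloneqq\E_\pi[c]+\varepsilon\KL(\pi_Y\|Q).
\end{equation}
We call a minimizer in \eqref{eq:primal} an \emph{optimal plan}. On the dual side we set
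\begin{align*}
\Phi_c&\coloneqq\{(\phi,\psi)\in C_b(X)\times C_b(Y):\phi\oplus\psi\le c\},\\
J(\phi,\psi)&\coloneqq\E_P[\phi]-\varepsilon\log\E_Q[e^{-\psi/\varepsilon}].
\end{align*}

\subsection{Standard facts}
We quote the following textbook results. The last one is used only for the optimizers.
\begin{itemize}
\item[{\bf F1}] A family of probability measures on a Polish space is relatively compact in the weak topology if and only if it is tight \cite[Theorems 5.1 and 5.2]{Billingsley}.
\item[{\bf F2}] The map $R\mapsto\KL(R\|Q)$ is weakly lower semicontinuous on $\mathcal P(Y)$, and its sublevel sets are weakly compact \cite[Lemma 1.4.3]{DE}.
\item[{\bf F3}] The bounded Lipschitz functions $c_n(z)=\min\{n,\inf_{w}[c(w)+n\,d(z,w)]\}$ increase pointwise to $c$ on $X\times Y$.
\item[{\bf F4}] If $R,R'\in\mathcal P(Y)$ have densities $r,r'$ with respect to $Q$, then $\|r-r'\|_{L^1(Q)}^2\le2\KL(R\|R')$. This is Pinsker's inequality \cite[Lemma 2.5]{Tsybakov}.
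\end{itemize}

\section{Variational representations from the optimal plan}\label{sec:results}

We state the duality theorem in Section~\ref{sec:duality}, describe the optimizers in Section~\ref{sec:optimizers}, and draw two consequences in Section~\ref{sec:applications}.

\subsection{Resampling yields duality}\label{sec:duality}
The following is \cite[Theorem 3.1]{BBKRZ}, without the hypothesis made there that $c\le a\oplus b$ for integrable $a$ and $b$.

\begin{theorem}[\bf Duality]\label{thm:duality}
Under Assumption {\bf A-C},
\begin{equation}\label{eq:duality}
\POT(P\|Q)=\sup_{(\phi,\psi)\in\Phi_c}\left\{\E_P[\phi]-\varepsilon\log\E_Q[e^{-\psi/\varepsilon}]\right\},
\end{equation}
where both sides may equal $+\infty$.
\end{theorem}

It follows by monotone approximation from a more precise statement for regular costs.

\begin{theorem}[\bf Explicit potentials]\label{thm:explicit}
Let $c$ be bounded and uniformly continuous. Then an optimal plan $\pi$ exists and $\pi_Y\ll Q$. With $r=d\pi_Y/dQ$, define
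\begin{equation}\label{eq:potentials}
\phi(x)=\essinf_{y\sim Q}\{c(x,y)+\varepsilon\log r(y)\},\qquad \psi(y)=\inf_{x\in X}\{c(x,y)-\phi(x)\}.
\end{equation}
Then $(\phi,\psi)\in\Phi_c$ and $J(\phi,\psi)=\POT(P\|Q)$. Moreover, $\psi=-\varepsilon\log r$ holds $Q$-almost everywhere.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:duality}, and here we only motivate the argument. Put $h=c+\varepsilon\log r$, so that $F_c(\pi)=\E_\pi[h]$. Formally, the derivative of $F_c$ at $\pi$ toward another plan $\gamma\in\Pi(P)$ is $\E_\gamma[h]-\E_\pi[h]$, and this must be nonnegative. Only the first marginal of $\gamma$ is constrained, so each $x$ may choose its destination freely. We therefore expect $\pi$ to send $x$ to points where $h(x,\cdot)$ takes its least value $\phi(x)$. In that case
\[
J(\phi,-\varepsilon\log r)=\E_\pi[h]-\varepsilon\log\E_Q[r]=F_c(\pi).
\]
The obvious competitor, which sends each $x$ to a minimizer of $h(x,\cdot)$, cannot justify this. Even when it is well defined, its second marginal may be singular with respect to $Q$. The resampling competitor satisfies $\gamma_Y\le\pi_Y+Q$ by construction, so its KL divergence is finite.

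\subsection{The duality gap determines the optimizers}\label{sec:optimizers}
For general costs the maximizers need not be bounded or continuous. Let $\Phi_c^1$ be the set of pairs of Borel functions $\phi\in L^1(P)$, $\psi\in L^1(Q)$, with values in $[-\infty,\infty)$, such that $\phi\oplus\psi\le c$ at every point. The next result is \cite[Theorem 3.3]{BBKRZ}.

\begin{theorem}[\bf Optimizers]\label{thm:optimizers}
In addition to Assumption {\bf A-C}, let $c\le a\oplus b$ with $\E_P[a]<\infty$ and $\E_Q[b]<\infty$.
\begin{itemize}
\item[$(a)$] The infimum in \eqref{eq:def} is attained at exactly one measure $R^*$.
\item[$(b)$] If $c$ is bounded and uniformly continuous, the supremum in \eqref{eq:duality} is attained in $\Phi_c$.
\item[$(c)$] In general, $J$ attains its maximum over $\Phi^1_c\supset\Phi_c$, and this maximum is $\POT(P\|Q)$. Up to a shift $(\phi^*-k,\psi^*+k)$ with $k\in\R$, a maximizer $(\phi^*,\psi^*)$ is unique in $L^1(P)\times L^1(Q)$.
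\item[$(d)$] Every maximizer satisfies
\begin{equation}\label{eq:relations}
T_c(P,R^*)=\E_P[\phi^*]+\E_{R^*}[\psi^*],\qquad \frac{dR^*}{dQ}=\frac{e^{-\psi^*/\varepsilon}}{\E_Q[e^{-\psi^*/\varepsilon}]}.
\end{equation}
\end{itemize}
\end{theorem}

The proof in Appendix~\ref{app:optimizers} shows that a normalized maximizing sequence converges almost everywhere along a subsequence. This replaces the truncation and weak $L^1$ compactness argument of \cite{BBKRZ}.

\begin{remark}[The value $-\infty$]
As usual in optimal transport, the potentials in $(c)$ must be allowed to equal $-\infty$ on null sets. Take $X=Y=\R$, $c=|x-y|^2$, $P=\delta_0$ and $Q$ Gaussian. Then \eqref{eq:relations} gives $\psi^*(y)=y^2-\phi^*(0)$ for almost every $y$, and the constraint forces $\phi^*(x)=-\infty$ for $x\ne0$.
\end{remark}

\subsection{Applications of duality}\label{sec:applications}
Both corollaries are proved in Appendix~\ref{app:applications}. The first is obtained by letting $\varepsilon\to\infty$.

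\begin{corollary}[\bf Kantorovich duality]\label{cor:kantorovich}
Under Assumption {\bf A-C},
\[
T_c(P,Q)=\sup_{(\phi,\psi)\in\Phi_c}\{\E_P[\phi]+\E_Q[\psi]\}.
\]
\end{corollary}

The second is \cite[Theorem 4.1]{BBKRZ}, in the setting of bounded costs adopted there. It follows by resampling many times instead of once.

\begin{corollary}[\bf First variation]\label{cor:variation}
Let $c$ be bounded and uniformly continuous, let $(\phi^*,\psi^*)\in\Phi_c$ be a maximizer, and put $\widehat\phi^*(x)=\inf_{y\in\operatorname{supp}Q}\{c(x,y)-\psi^*(y)\}$. Let $\rho=\rho_+-\rho_-$ with $\rho_\pm\in\mathcal P(X)$ mutually singular, and suppose that $P+\alpha_0\rho\in\mathcal P(X)$ for some $\alpha_0>0$. Then
\[
\lim_{\alpha\searrow0}\frac{\POT(P+\alpha\rho\|Q)-\POT(P\|Q)}{\alpha}=\int\widehat\phi^*\,d\rho.
\]
\end{corollary}

\appendix

\section{Proofs of the duality theorems in Section \ref{sec:duality}}\label{app:duality}

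We begin with the easy inequality. Let $(\phi,\psi)\in\Phi_c$, let $\pi\in\Pi(P)$ have $F_c(\pi)<\infty$, and put $r=d\pi_Y/dQ$. From $c\ge\phi\oplus\psi$ and Jensen's inequality,
\[
F_c(\pi)\ge\E_P[\phi]-\varepsilon\,\E_{\pi_Y}\Big[\log\frac{e^{-\psi/\varepsilon}}{r}\Big]\ge\E_P[\phi]-\varepsilon\log\E_Q[e^{-\psi/\varepsilon}].
\]
Hence
\begin{equation}\label{eq:weak}
J(\phi,\psi)\le D^c\qquad\text{for all }(\phi,\psi)\in\Phi_c.
\end{equation}

A single compactness argument provides optimal plans and reduces the problem to the costs $c_n$ of {\bf F3}.

\begin{lemma}\label{lem:compact}
An optimal plan exists, and $D^{c_n}\nearrow D^c$.
\end{lemma}

\begin{proof}
The numbers $D^{c_n}$ increase to a limit $L\le D^c$. It suffices to find $\pi\in\Pi(P)$ with $F_c(\pi)\le L$, and we may assume $L<\infty$. Choose $\pi_n\in\Pi(P)$ with $F_{c_n}(\pi_n)\le L+1/n$. Since $c_n\ge\inf c_1$, the divergences $\KL((\pi_n)_Y\|Q)$ are bounded. By {\bf F1} and {\bf F2}, both marginals of $\pi_n$ form tight sequences. Thus $(\pi_n)$ is tight, and a subsequence converges weakly to some $\pi\in\Pi(P)$. For fixed $m$, {\bf F2} gives along this subsequence
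\[
F_{c_m}(\pi)\le\liminf_nF_{c_m}(\pi_n)\le\liminf_nF_{c_n}(\pi_n)\le L.
\]
Monotone convergence as $m\to\infty$ yields $F_c(\pi)\le L$.
\end{proof}

Now let $c$ be bounded and let $\pi$ be an optimal plan. Since $F_c(\pi)\le F_c(P\otimes Q)<\infty$, the density $r=d\pi_Y/dQ$ exists and $r\log r\in L^1(Q)$. The function
\[
h(x,y)=c(x,y)+\varepsilon\log r(y)\in[-\infty,\infty)
\]
is therefore $\pi$-integrable, with $\E_\pi[h]=D^c$. The next lemma is the main step.

\begin{lemma}[\bf Resampling]\label{lem:resample}
We have $h(x,y)\le h(x,y')$ for $\pi\otimes Q$-almost every $(x,y,y')$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the image of $\pi\otimes Q$ under the Borel map
\[
(x,y,y')\mapsto\begin{cases}(x,y')&\text{if }h(x,y')<h(x,y),\\ (x,y)&\text{otherwise.}\end{cases}
\]
Then $\gamma\in\Pi(P)$ and $\gamma_Y\le\pi_Y+Q=(r+1)Q$. For $0<t<1$, the second marginal of $\pi_t=(1-t)\pi+t\gamma\in\Pi(P)$ thus has a density $r_t\le r+t$ with respect to $Q$.

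We have $-1\le r_t\log r_t\le(r+1)\log(r+1)\in L^1(Q)$. So $\log r_t$ is integrable under $\pi_t$, hence under $\pi$ and $\gamma$, and $\log(r+1)$ is integrable under $\gamma$. Also $\E_\pi[\log(r_t/r)]\le\E_\pi[r_t/r]-1\le0$. Consequently
\begin{align*}
D^c\le F_c(\pi_t)&=(1-t)\,\E_\pi[c+\varepsilon\log r_t]+t\,\E_\gamma[c+\varepsilon\log r_t]\\
&\le(1-t)\,D^c+t\,\E_\gamma[c+\varepsilon\log(r+t)],
\end{align*}
that is, $D^c\le\E_\gamma[c+\varepsilon\log(r+t)]$. Monotone convergence as $t\searrow0$ gives
\[
\E_{\pi\otimes Q}[h(x,y)]=D^c\le\E_\gamma[h]=\E_{\pi\otimes Q}\big[\min\{h(x,y),h(x,y')\}\big].
\]
Since $D^c$ is finite, the minimum equals $h(x,y)$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Take $\pi$, $r$ and $h$ as above, so that $\phi(x)$ is the essential infimum of $h(x,\cdot)$ under $Q$. By Lemma~\ref{lem:resample} and Fubini's theorem,
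\begin{equation}\label{eq:equilibrium}
h(x,y)\le\phi(x)\qquad\text{for $\pi$-almost every }(x,y).
\end{equation}
In particular $\phi>-\infty$ at some point, while $\phi<\infty$ everywhere because $h<\infty$. For all $x,x'$ the definition of $\phi$ gives
\[
\phi(x)\le\phi(x')+\sup_y|c(x,y)-c(x',y)|,
\]
so $\phi$ is bounded and uniformly continuous. The same estimate in the other variable applies to $\psi$. Hence $(\phi,\psi)\in\Phi_c$, and integrating \eqref{eq:equilibrium} gives $\E_P[\phi]\ge D^c$.

For $Q$-almost every $y$, the inequality $\phi(x)\le c(x,y)+\varepsilon\log r(y)$ holds for all $x$ in a fixed countable dense set, and then by continuity for all $x\in X$. This says that $e^{-\psi/\varepsilon}\le r$ holds $Q$-almost everywhere, so $\E_Q[e^{-\psi/\varepsilon}]\le1$. Therefore
\[
J(\phi,\psi)\ge\E_P[\phi]\ge D^c.
\]
By \eqref{eq:weak} both inequalities are equalities, and the first forces $e^{-\psi/\varepsilon}=r$ $Q$-almost everywhere.
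\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:duality}]
Theorem~\ref{thm:explicit}, the inclusion $\Phi_{c_n}\subset\Phi_c$ and \eqref{eq:weak} give
\[
D^{c_n}\le\sup_{\Phi_{c_n}}J\le\sup_{\Phi_c}J\le D^c.
\]
By Lemma~\ref{lem:compact}, the left side tends to $D^c$.
\end{proof}

\section{Proof of the theorem on optimizers in Section \ref{sec:optimizers}}\label{app:optimizers}

We first compute what is lost in the inequality \eqref{eq:weak}.

\begin{lemma}\label{lem:gap}
Let $\pi\in\Pi(P)$ have $F_c(\pi)<\infty$, and let $(\phi,\psi)\in\Phi_c^1$ have $Z=\E_Q[e^{-\psi/\varepsilon}]<\infty$. Let $Q_\psi$ be the probability measure with density $q=e^{-\psi/\varepsilon}/Z$ with respect to $Q$. Then
\begin{equation}\label{eq:gap}
F_c(\pi)-J(\phi,\psi)=\E_\pi[c-\phi\oplus\psi]+\varepsilon\KL(\pi_Y\|Q_\psi),
\end{equation}
and both terms on the right are nonnegative.
\end{lemma}

\begin{proof}
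With $r=d\pi_Y/dQ$, we have $\pi$-almost everywhere
\[
c+\varepsilon\log r-\phi+\varepsilon\log Z=(c-\phi\oplus\psi)+\varepsilon\log(r/q),
\]
all terms being finite. The left side is $\pi$-integrable, with integral $F_c(\pi)-J(\phi,\psi)$. On the right, the first term is nonnegative. The second is at least $\varepsilon(1-q/r)$, which is $\pi$-integrable with nonnegative integral. We may therefore integrate term by term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimizers}]
Part $(b)$ is contained in Theorem~\ref{thm:explicit}. Replacing $a$ and $b$ by their positive parts, we may assume that they are nonnegative and integrable. Then $D^c\le F_c(P\otimes Q)<\infty$. Fix an optimal plan $\pi$, and put $R^*=\pi_Y$ and $r=dR^*/dQ$. The chain
\[
D^c\le T_c(P,R^*)+\varepsilon\KL(R^*\|Q)\le F_c(\pi)=D^c
\]
shows that $R^*$ is a minimizer in \eqref{eq:def} and that $T_c(P,R^*)=\E_\pi[c]$. Since $J=-\infty$ when $Z=\infty$, Lemma~\ref{lem:gap} gives $J\le D^c$ on all of $\Phi^1_c$.

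\medskip\noindent{\bf Existence of a maximizer:}
By Theorem~\ref{thm:duality} there are $(\phi_n,\psi_n)\in\Phi_c$ with $J(\phi_n,\psi_n)\to D^c$. A shift $(\phi_n-k,\psi_n+k)$ leaves $J$ unchanged, so we may assume $\E_Q[e^{-\psi_n/\varepsilon}]=1$. By \eqref{eq:gap} and {\bf F4},
\[
\phi_n\oplus\psi_n\to c\ \text{ in }L^1(\pi),\qquad e^{-\psi_n/\varepsilon}\to r\ \text{ in }L^1(Q).
\]
Pass to a subsequence along which both limits hold almost everywhere. Define $\phi^*=\liminf_n\phi_n$ and $\psi^*=\liminf_n\psi_n$ at every point. Since $R^*\ll Q$ and $r>0$ holds $R^*$-almost everywhere,
\[
\psi^*=-\varepsilon\log r\quad Q\text{-a.e.},\qquad \phi^*=c+\varepsilon\log r\quad\pi\text{-a.e.}
\]
Thus $\E_Q[e^{-\psi^*/\varepsilon}]=1$, $\phi^*\in L^1(P)$ and $\E_P[\phi^*]=D^c$.

Choose $x_0$ at which $\phi^*$ and $a$ are finite. From $\psi_n\le a(x_0)+b-\phi_n(x_0)$ and $\log r\le r$ we get
\[
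-\varepsilon r\le\psi^*\le a(x_0)+b-\phi^*(x_0)\qquad Q\text{-a.e.},
\]
so $\psi^*\in L^1(Q)$. Whenever $\phi^*(x)$ and $\psi^*(y)$ are both finite,
\[
\phi^*(x)+\psi^*(y)\le\liminf_n\{\phi_n(x)+\psi_n(y)\}\le c(x,y).
\]
Redefine each function to be $-\infty$ on the null set where it equals $+\infty$. Then $(\phi^*,\psi^*)\in\Phi^1_c$ and $J(\phi^*,\psi^*)=D^c$.

\medskip\noindent{\bf Characterization and uniqueness:}
Let $(\phi^*,\psi^*)\in\Phi^1_c$ be any maximizer. Both terms on the right of \eqref{eq:gap} vanish, so
\begin{equation}\label{eq:slackness}
R^*=Q_{\psi^*},\qquad\phi^*\oplus\psi^*=c\quad\pi\text{-a.e.}
\end{equation}
In particular $\psi^*=c-\phi^*$ is $\pi$-integrable, and \eqref{eq:relations} follows. The first identity in \eqref{eq:slackness} determines $\psi^*$ up to a constant, $Q$-almost everywhere. The second then determines $\phi^*$, $P$-almost everywhere.

Finally, let $R$ be any minimizer in \eqref{eq:def}. Choose $\gamma_n\in\Pi(P,R)$ with $F_c(\gamma_n)$ finite and tending to $D^c$. By \eqref{eq:gap}, $\varepsilon\KL(R\|Q_{\psi^*})\le F_c(\gamma_n)-D^c\to0$. Hence $R=Q_{\psi^*}=R^*$.
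\end{proof}

\section{Proofs of the applications in Section \ref{sec:applications}}\label{app:applications}

\begin{proof}[Proof of Corollary \ref{cor:kantorovich}]
Let $S$ be the supremum in the statement. Integrating the constraint gives $S\le T_c(P,Q)$, so we may assume $S<\infty$. By Jensen's inequality, $J(\phi,\psi)\le\E_P[\phi]+\E_Q[\psi]\le S$ on $\Phi_c$ for every $\varepsilon$. By Theorem~\ref{thm:duality}, an optimal plan $\pi_n$ for $\varepsilon=n$ therefore satisfies
\[
\E_{\pi_n}[c]+n\,\KL((\pi_n)_Y\|Q)\le S.
\]
Hence $\KL((\pi_n)_Y\|Q)\to0$. As in Lemma~\ref{lem:compact}, a subsequence converges weakly to some $\pi\in\Pi(P)$, and $\pi_Y=Q$ by {\bf F2}. For each $m$ we have $\E_\pi[c_m]\le S$, so $T_c(P,Q)\le\E_\pi[c]\le S$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:variation}]
Take $\pi$, $r$, $\phi$ and $\psi$ from Theorem~\ref{thm:explicit}. Then $\phi(x)$ is the essential infimum under $Q$ of the continuous function $c(x,\cdot)-\psi$, that is, its infimum over $\operatorname{supp}Q$. By Theorem~\ref{thm:optimizers}$(c)$ and continuity, $\psi^*-\psi$ is constant on $\operatorname{supp}Q$. Hence $\int\widehat\phi^*\,d\rho=\int\phi\,d\rho$.

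Draw $x\sim\rho_+$ and $y_1,\dots,y_N\sim Q$ independently. Let $\gamma_N$ be the law of $(x,y_k)$, where $k$ is the first index minimizing $c(x,y_k)-\psi(y_k)$. Then $(\gamma_N)_Y\le NQ$. The minimum tends to $\phi(x)$ almost surely as $N\to\infty$, so $\delta_N=\E_{\gamma_N}[c-\phi\oplus\psi]\to0$ by bounded convergence.

Since $\rho_\pm$ are mutually singular and $P+\alpha_0\rho\ge0$, we have $\rho_-=wP$ with $0\le w\le1/\alpha_0$. For $0<\alpha\le\alpha_0$, put
\[
\pi_\alpha=(1-\alpha w(x))\,\pi+\alpha\gamma_N\in\Pi(P+\alpha\rho).
\]
Fix $N$. Because $r=e^{-\psi/\varepsilon}$ is bounded away from zero, the density $g_\alpha$ of $(\pi_\alpha)_Y$ with respect to $R^*=Q_\psi$ is $1+O(\alpha)$ uniformly. Thus
\[
\KL((\pi_\alpha)_Y\|R^*)\le\E_{R^*}[(g_\alpha-1)^2]=O(\alpha^2).
\]
Apply \eqref{eq:weak} and \eqref{eq:gap} with $P+\alpha\rho$ in place of $P$, the latter to the plan $\pi_\alpha$. Using \eqref{eq:slackness}, we obtain
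\[
0\le\POT(P+\alpha\rho\|Q)-\POT(P\|Q)-\alpha\int\phi\,d\rho\le\alpha\delta_N+O(\alpha^2).
\]
Divide by $\alpha$, let $\alpha\searrow0$, and then let $N\to\infty$.
\end{proof}

\end{document}
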